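\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}

\title{\bf Hidden structure-reversibility of a reflecting random walk and closed forms of its stationary distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a positive recurrent reflecting random walk on the $d$ dimensional integer orthant, assuming that its jumps are bounded and that neighboring states communicate in a bounded number of steps. We ask when it is the queue length process of a network with finitely many customer classes, updated only at the tops of the queues, whose time reversal is a network of the same kind. We prove that this holds if and only if the stationary distribution is a finite mixture of products of phase type distributions. For the two dimensional skip free walk with one transition law on each face, it holds if and only if the stationary generating function is rational. For that model, time reversal therefore accounts for every finite sum of geometric terms, including sums with negative or complex coefficients. The classes are needed: in every dimension, finitely many background phases alone give only a single geometric term away from the boundary.
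\end{abstract}

\section{Introduction}

The stationary distribution of a multidimensional reflecting random walk is rarely available in closed form. Two main methods produce finite closed forms, and they look unrelated. One is time reversal, which leads to product forms (see Kelly \cite{Kelly} and Miyazawa \cite{Miya}). The other superposes several geometric terms so that their errors on the boundary cancel. This paper determines how far the first method reaches, and shows that it contains the second for the standard two dimensional model.

Our starting point is the work of Kobayashi, Miyazawa and Shimizu \cite{KMS}. They call a two dimensional skip free reflecting random walk structure-reversible if its time reversal is again such a walk, and they propose this property as a source of tractable models. Their characterization yields one geometric term in the interior. It misses some of the product forms of Latouche and Miyazawa \cite{LM}. It also misses the sums of several geometric terms studied by Chen, Boucherie and Goseling \cite{CBG1,CBG2} and Adan and Dimitriou \cite{AD}. These sums are finite versions of the compensation series of \cite{AWZ}, and their Brownian counterparts are due to Dieker and Moriarty \cite{DM}. In the setting of \cite{CBG1} they must have a negative coefficient.

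We keep the walk as it is, but let its customers carry unobserved classes from a finite set. A transition may read and rewrite only the last few customers of each queue. We call the walk hidden structure-reversible if it is the queue length process of such a network whose time reversal is again such a network. We assume throughout bounded jumps, positive recurrence and a local form of irreducibility, and prove the following.
\begin{itemize}
\item In every dimension, the walk is hidden structure-reversible if and only if its stationary distribution is a finite mixture of products of phase type distributions. The network can then be chosen to have a product form over its customers (Theorem~\ref{thr:main}). Every product form walk is covered (Corollary~\ref{cor:product}).
\item For the two dimensional skip free model of \cite{KMS}, hidden structure-reversibility is equivalent to rationality of the stationary generating function (Theorem~\ref{thr:two}).
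\item In every dimension, if only a finite background phase is hidden, then the stationary distribution is eventually geometric in each coordinate. The same conclusion holds if it is any positive mixture of geometric product forms (Theorem~\ref{thr:phase}). This extends the negative coefficient theorem of \cite{CBG1} to all dimensions, bounded jumps and arbitrary mixing measures.
\end{itemize}

Enlarging the state to uncover a product form is an old idea \cite{Kelly}. For one queue, our networks are Markov chains with a tree structure as in Yeung and Sengupta \cite{YS}. The closest multidimensional precedent that we know is FitzGerald and Warren \cite{FW}, who embed one family of reflecting Brownian motions in a larger system with an explicit time reversal. Here we give necessary and sufficient conditions for an enlargement to exist.

Section~\ref{sec:model} defines the models. Section~\ref{sec:char} gives the characterization in general dimension, and Section~\ref{sec:two} treats two dimensions. Section~\ref{sec:phase} shows that phases cannot replace classes. In Section~\ref{sec:appl} we work out a two node network. Two technical proofs are in the appendices.

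\section{Reflecting random walk, customer classes and time reversal}
\label{sec:model}

Let $D=\{1,\dots,d\}$ and $\cS=\Z_+^d$, and let $e_i$ be the $i$-th unit vector. Minima and inequalities between vectors are componentwise, and $z^n=\prod_i z_i^{n_i}$. A vector is called large if all of its coordinates are. A Markov chain $\{Z_\ell\}$ on $\cS$ is a \emph{reflecting random walk} of range $N\ge1$ if its transition probabilities have the form
\[
P(n,n+v)=p(n\wedge N,v),\qquad p(\cdot,v)=0\ \text{ for } |v|_\infty>N .
\]
The model of \cite{KMS} is the case $d=2$, $N=1$. We use two conditions.
\begin{itemize}
\item[(i)] There is a $K$ such that $n'$ can be reached from $n$ in at most $K$ steps whenever $n,n'\in\cS$ and $|n-n'|_1=1$.
\item[(ii)] $\{Z_\ell\}$ has a stationary distribution $\pi$.
\end{itemize}
Then $\pi$ is unique and positive. We take $\{Z_\ell;\ell\in\Z\}$ to be stationary, and put $\tilde Z_\ell=Z_{-\ell}$.

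For nonempty $A\subset D$, write $n=(x,y)$, where $x$ collects the coordinates in $A$. Removing the boundaries of these coordinates gives a walk on $\Z^A\times\Z_+^{D\setminus A}$ with kernel $P_A$. It is invariant under translation of $x$, and it agrees with $P$ when $x\ge N$. We write $P_i$ for $P_{\{i\}}$. By translation, each $P_A$ satisfies (i), and
\begin{equation}\label{eq:stat}
\pi(x,y)=\sum_{n'}\pi(n')P_A(n',(x,y)),\qquad x\ge 2N .
\end{equation}
Since $p$ takes finitely many values, there is a $\delta>0$ such that
\begin{equation}\label{eq:delta}
\bar P_A(n,n')\equiv\frac1{K+1}\sum_{k=0}^K P_A^k(n,n')\ge\delta,\qquad |n-n'|_1\le1 .
\end{equation}
A function $\mu$ is called invariant for $P_A$ if $\mu P_A=\mu$.

\begin{remark}
For $d=2$ and $N=1$, (i) amounts to the two irreducibility assumptions of \cite{KMS}, for $P$ and for $P_D$, together with the requirement that each axis has a jump into the interior. Indeed, these make $P_1$ and $P_2$ irreducible. Finitely many paths of $P$, $P_1$, $P_2$ and $P_D$, with their translates, then connect all neighbors. The converse is clear.
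\end{remark}

We next introduce classes. Let $C$ and $E$ be finite sets of classes and phases. A state is $(\sigma_1,\dots,\sigma_d;h)$, where $h\in E$ and $\sigma_i$ is a word over $C$ listing the customers of queue $i$ from bottom to top. Its \emph{level} is the vector $|\sigma|$ of word lengths. Its \emph{$M$-top} consists of $h$ and the last $M$ letters of each word, a shorter word being taken whole.

A Markov chain on a set of such states is a \emph{multiclass reflecting random walk} if, for some $M$, each transition replaces the $M$-top by new words and a new phase, drawn from a finitely supported law that depends only on the $M$-top. With one class, this is a Markov modulated reflecting random walk. With one class and one phase, it is a reflecting random walk.

\begin{definition}
A multiclass reflecting random walk is \emph{structure-reversible} if it has a positive stationary distribution under which its time reversal is also a multiclass reflecting random walk. We say that $\{Z_\ell\}$ is \emph{hidden structure-reversible} if it has the law of the level process of such a stationary walk.
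\end{definition}

We finally describe the closed forms. For $z\in\mathbb{C}$ and $k\in\Z_+$, let
\[
b_{z,k}(m)=\binom mk z^{m-k},\qquad m\in\Z_+,
\]
where $b_{0,k}$ is the point mass at $k$. These sequences are linearly independent, and $b_{z,k}$ has generating function $X^k/(1-zX)^{k+1}$. A \emph{finite geometric sum} is a finite linear combination of products $\prod_i b_{z_i,k_i}(n_i)$. The products with nonzero coefficients are its \emph{terms}, and the $z_i$ are its \emph{rates}. Thus complex rates, polynomial factors and boundary corrections are all allowed. Equivalently, the function is annihilated for each $i$ by a nonzero polynomial in the shift $T_if(n)=f(n+e_i)$. If it is summable, all rates have modulus less than one.

A sequence is of \emph{phase type} if it equals $\alpha R^m\beta$ for a nonnegative row vector $\alpha$, finite square matrix $R$ and column vector $\beta$. We use two classical facts about a nonnegative finite geometric sum $f$ in one variable that is not eventually zero.
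\begin{itemize}
\item The largest modulus of the rates of $f$ is itself a rate (Pringsheim's theorem).
\item If no other rate has this modulus, then $f$ is of phase type (Soittola's theorem \cite{Soit}; see also \cite[Chapter 8]{BR} and \cite{OC}). We then say that $f$ has a \emph{dominant rate}.
\end{itemize}

\begin{lemma}\label{lem:top}
Let $\pi$ be a finite geometric sum, and let $z\in(\mathbb{C}\setminus\{0\})^A$ be the $A$-part of the rates of some term. Among the factors $\prod_{i\in A}b_{z_i,k_i}(x_i)$ that occur with this $z$, choose one maximizing $\sum k_i$, and let $h(y)$ be its coefficient in $\pi(x,y)$. Then $z^xh(y)$ is invariant for $P_A$. In particular, the rates of a term with no zero rate satisfy
\begin{equation}\label{eq:char}
\sum_vP_D(0,v)z^{-v}=1 .
\end{equation}
\end{lemma}

\begin{proof}
For $z\neq0$ and large $m$, $b_{z,k}(m-v)$ is $z^{-v}b_{z,k}(m)$ plus a combination of $b_{z,j}(m)$ with $j<k$. Compare the coefficients of the chosen factor in \eqref{eq:stat}.
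\end{proof}

\section{Characterization of hidden structure-reversibility}
\label{sec:char}

\begin{theorem}\label{thr:main}
For a reflecting random walk of any dimension and range satisfying (i) and (ii), the following are equivalent.
\begin{itemize}
\item[(a1)] $\{Z_\ell\}$ is hidden structure-reversible.
\item[(a2)] $\{\tilde Z_\ell;\ell\ge0\}$ has the law of the level process of some multiclass reflecting random walk with some initial distribution.
\item[(a3)] $\pi$ is a finite mixture of products of phase type distributions.
\end{itemize}
In this case, the multiclass walk in (a1) can be chosen irreducible and without phases, so that its level jumps according to $P$ whatever the classes are, and its stationary distribution is
\begin{equation}\label{eq:Pi}
\Pi(\sigma)=g(c_1,\dots,c_d)\prod_{i=1}^d\prod_{k=1}^{|\sigma_i|}R_i(\sigma_{i,k-1},\sigma_{i,k}).
\end{equation}
Here $g$ and the matrices $R_i$ are nonnegative, $\sigma_{i,0}$ is a fixed class $\circ$, and $c_i=\sigma_{i,|\sigma_i|}$ is the top class of queue $i$.
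\end{theorem}

\begin{remark}
The multiclass walk in (a2) need not be irreducible or stationary, and nothing is assumed about its own time reversal.
\end{remark}

We begin with necessity. The point is that a path along which the queues grow never uncovers customers buried deep in a queue.

\begin{lemma}\label{lem:nec}
Under (i) and (ii), (a2) implies (a3).
\end{lemma}

\begin{proof}
Let $N_1=(K+1)N$. For each $i$ and $m\in\cS$, choose a path of $P$ from $m+e_i$ to $m$ with at most $K$ steps and positive probability. By translation, we can make its increments and its probability $w_i$ depend only on $m\wedge N_1$. Call its reversal the block from $m$ in direction $i$. For $n\in\cS$, form a path from $0$ to $n$ out of $n_1$ blocks in direction $1$, then $n_2$ blocks in direction $2$, and so on. The probability that $\tilde Z$ follows this path from time $0$ is $\pi(n)$ times the product of the weights $w_i$ of its blocks.

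We compute this probability again from the multiclass walk in (a2). Suppose that it uses $M$-tops, and put $L=M+N_1$. The $L$-top $\tau$ of a state of level $m$ determines $m\wedge N_1$. While the level follows a block from $m$, it stays at or above $m-KN$, so no letter below $\tau$ is read or changed. The final level is at least $m$, so the final $L$-top contains none of those letters either. Hence the probability of following the block in direction $i$ and ending with $L$-top $\tau'$ depends only on $\tau$ and $\tau'$. Divide it by $w_i$, and call the result $B_i(\tau,\tau')$.

Let $\alpha(\tau)$ be the probability of starting at level $0$ with top $\tau$. The Markov property gives
\[
\pi(n)=\sum_{\tau_0,\dots,\tau_d}\alpha(\tau_0)\prod_{i=1}^d B_i^{n_i}(\tau_{i-1},\tau_i).
\]
This is a finite sum of products of phase type sequences. The factors of each nonzero product are summable because $\pi$ is. Normalizing them gives (a3).
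\end{proof}

For sufficiency, we take the classes to be polynomials in the shifts. This ensures that conditioning on a deep customer preserves the stationary equation.

\begin{lemma}\label{lem:cone}
Under (a3), there are, for each $i$, finitely many real polynomials $q_{i,c}$, including $q_{i,\circ}=1$, and a nonnegative matrix $R_i$ such that
\begin{align}
&T_i\,q_{i,c}(T_i)\pi=\sum_{c'}R_i(c,c')\,q_{i,c'}(T_i)\pi,\label{eq:R}\\
&\pi_{\mathbf c}\equiv q_{1,c_1}(T_1)\cdots q_{d,c_d}(T_d)\pi\ge0\quad\text{for all }\mathbf c=(c_1,\dots,c_d).\label{eq:pos}
\end{align}
\end{lemma}

\begin{proof}
We use the invariant cone argument of positive realization theory \cite{OMK}. Write $\pi(n)=\sum_k\prod_if_{k,i}(n_i)$ with phase type $f_{k,i}$, and fix $i$. Taking a direct sum, we have $f_{k,i}(m)=\alpha B^m\beta_k$ with nonnegative $\alpha$, $B$ and $\beta_k$. The nonnegative vectors in the linear space $\{\alpha q(B);\,q\text{ a real polynomial}\}$ form a polyhedral cone. It contains $\alpha$, and right multiplication by $B$ maps it into itself.

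Choose finitely many generators $\alpha q_{i,c}(B)$ of this cone, including $\alpha$. Then $\alpha q_{i,c}(B)B=\sum_{c'}R_i(c,c')\alpha q_{i,c'}(B)$ for some $R_i\ge0$. The operator $q_{i,c}(T_i)$ sends $f_{k,i}$ to the nonnegative sequence $\alpha q_{i,c}(B)B^m\beta_k$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:main}]
Clearly (a1) implies (a2). By Lemma~\ref{lem:nec}, it remains to construct the multiclass walk under (a3). The construction is a local version of the conditional resampling used for intertwined Markov chains \cite{DF}.

Define $\Pi$ by \eqref{eq:Pi}, with $R_i$ from Lemma~\ref{lem:cone} and $g(\mathbf c)=\pi_{\mathbf c}(0)$. Denote the double product in \eqref{eq:Pi} by $r(\sigma)$. Let $\rho$ be a tuple of words with top classes $\mathbf c$. For $n\ge|\rho|$, let $\Pi(\rho;n)$ be the total mass of the states of level $n$ whose words begin with those of $\rho$. Iterating \eqref{eq:R} gives
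\begin{equation}\label{eq:cyl}
\Pi(\rho;n)=r(\rho)\,\pi_{\mathbf c}(n-|\rho|).
\end{equation}
Taking empty words shows that $\Pi$ is a probability distribution with level marginal $\pi$.

We claim that, for $n'\in\cS$ and any $\rho$ with $|\rho|=(n'-2N)^+$,
\begin{equation}\label{eq:bal}
\sum_n\Pi(\rho;n)P(n,n')=\Pi(\rho;n').
\end{equation}
Note that $P(n,n')>0$ implies $n\ge|\rho|$. Let $A=\{i;\,n'_i>2N\}$ and $m=n'\wedge 2N$. Since $c_i=\circ$ for $i\notin A$, the function $\pi_{\mathbf c}$ is a linear combination of translates $\pi(\cdot+k)$, where $k\ge0$ vanishes outside $A$. For such $k$, we have $P(n'-v,n')=P(m+k-v,m+k)$. The stationary equation at $m+k$ therefore reads
\[
\sum_v\pi(m+k-v)P(n'-v,n')=\pi(m+k).
\]
Taking the linear combination and using \eqref{eq:cyl} proves \eqref{eq:bal}.

Define a Markov chain on $\{\sigma;\,\Pi(\sigma)>0\}$ as follows. From $\sigma$ of level $n$, choose $n'$ with probability $P(n,n')$. Keep the first $(n'_i-2N)^+$ letters of each word, and call them $\rho$. Then choose an extension $\sigma'$ of $\rho$ of level $n'$ with probability $\Pi(\sigma')/\Pi(\rho;n')$. The denominator is at least $\Pi(\sigma)P(n,n')>0$ by \eqref{eq:bal}.

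The prefix $\rho$ is determined by $\sigma'$. So \eqref{eq:bal} also shows that $\Pi$ is stationary for this chain. Its forward and reversed transition probabilities are
\[
\sigma\to\sigma':\ P(n,n')\frac{\Pi(\sigma')}{\Pi(\rho;n')},\qquad\quad
\sigma'\to\sigma:\ P(n,n')\frac{\Pi(\sigma)}{\Pi(\rho;n')}
\]
when $\sigma$ extends $\rho$, and zero otherwise. The factor $r(\rho)$ cancels in both ratios. What remains depends only on the top classes of $\rho$, the letters above $\rho$, and $n\wedge N$. Each word of $\sigma$ and $\sigma'$ has at most $3N$ letters above $\rho$. Hence both chains are multiclass reflecting random walks with $M=3N+1$.

The level process has kernel $P$ by construction, which proves (a1). Every state leads to the empty state and is recurrent, so the chain is irreducible.
\end{proof}

A product form walk need not be structure-reversible \cite{KMS}. This gap disappears once classes are allowed. The next lemma is proved in Appendix~\ref{app:rank}.

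\begin{lemma}\label{lem:rank}
Assume (i) and (ii). If $\pi$ is a finite linear combination of products $\prod_if_i(n_i)$ of arbitrary sequences, then it is a finite geometric sum.
\end{lemma}

\begin{corollary}\label{cor:product}
Assume (i) and (ii). If $\pi$ is the product of its marginal distributions, then $\{Z_\ell\}$ is hidden structure-reversible.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:rank}, each marginal is a positive finite geometric sum. Let $\eta_i>0$ be its rate of largest modulus given by Pringsheim's theorem. Suppose that $\zeta\eta_1$ is also a rate of the first marginal, with $|\zeta|=1$. Then $\eta$ and $(\zeta\eta_1,\eta_2,\dots,\eta_d)$ both satisfy \eqref{eq:char}. Hence $\zeta^{v_1}=1$ for every jump $v$ of $P_D$, and $\zeta=1$ by irreducibility. The same holds for the other coordinates. So every marginal is of phase type by Soittola's theorem, and (a3) holds.
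\end{proof}

\section{Geometry of the rates in two dimensions}
\label{sec:two}

In this section $d=2$ and $N=1$, and we write $n=(x,y)$. Condition (a3) asks for a representation without subtraction, which a finite geometric sum does not supply by itself. We show that the stationary equation forces one to exist.

Write $(z,k)\preceq(z',k')$ if $|z|<|z'|$, or if $z=z'$ and $k\le k'$. Denote the term $b_{z,k}(x)b_{w,l}(y)$ by $((z,k),(w,l))$, and order the terms componentwise. The following lemma is the main step, and its proof closes the section.

\begin{lemma}\label{lem:geo}
Let $d=2$ and $N=1$, assume (i) and (ii), and let $\pi$ be a finite geometric sum. Then every row $\pi(\cdot,y)$ and every column $\pi(x,\cdot)$ has a dominant rate. Moreover, $\pi$ has at most two maximal terms, and their rates and coefficients are positive.
\end{lemma}

\begin{theorem}\label{thr:two}
Let $d=2$ and $N=1$, and assume (i) and (ii). Then the following are equivalent.
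\begin{itemize}
\item[(b1)] $\{Z_\ell\}$ is hidden structure-reversible.
\item[(b2)] The generating function of $\pi$ is rational.
\item[(b3)] $\pi$ is a finite geometric sum.
\item[(b4)] $\pi$ is a finite linear combination of products $f(x)g(y)$.
\end{itemize}
In this case, $\pi$ satisfies (a3) and is the level marginal of a product form \eqref{eq:Pi}.
\end{theorem}

\begin{remark}
The implications from (b1) to (b2)--(b4) hold for all $d$ and $N$. Our proof of the converse uses the plane and $N=1$. We do not know whether (b3) implies (b1) in higher dimensions, or in the plane with $N\ge2$.
\end{remark}

Let $\gamma_+,\gamma_1,\gamma_2,\gamma_0$ be the moment generating functions, in the variables $(s,t)$, of the jumps from the interior, the positive $x$-axis, the positive $y$-axis and the origin. Let $\Phi_+(s,t)$, $\Phi_1(s)$ and $\Phi_2(t)$ be the sums of $\pi(x,y)e^{sx+ty}$ over the first three of these sets. The stationary equation takes the familiar form \cite{FIM}
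\begin{equation}\label{eq:kernel}
(1-\gamma_+)\Phi_+=(\gamma_1-1)\Phi_1+(\gamma_2-1)\Phi_2+(\gamma_0-1)\pi(0,0).
\end{equation}
By (i), $\gamma_1$ is strictly increasing in $t$, $\gamma_2$ is strictly increasing in $s$, and $\gamma_+$ is strictly convex and tends to infinity. So
\[
\Gamma=\{(s,t)\in\R^2;\ \gamma_+(s,t)\le1\}
\]
is compact and strictly convex. It is $\{(0,0)\}$ if the interior drift is zero. Otherwise its boundary $\partial\Gamma=\{\gamma_+=1\}$ is a closed analytic curve through the origin.

\begin{proof}[Proof of Theorem~\ref{thr:two}]
By Theorem~\ref{thr:main}, (b1) implies (b2) and (b4). By Lemma~\ref{lem:rank}, (b4) implies (b3).

Assume (b2), and use the variables $X=e^s$, $Y=e^t$. Then $\Phi_1$ and $\Phi_2$ are rational, with real denominators $\chi_1(X)$ and $\chi_2(Y)$ that do not vanish at $0$. By \eqref{eq:kernel}, $\chi_1\chi_2\Phi_+=H/\kappa$, where $H$ is a real polynomial and $\kappa=XY(1-\gamma_+)$ has degree two in each variable.

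The polynomial $\kappa$ is irreducible over $\R$. Indeed, if the drift is nonzero, one real irreducible factor vanishes on the whole curve $\partial\Gamma$, which meets infinitely many horizontal and vertical lines twice. If the drift is zero, $\kappa$ and its gradient vanish at $(1,1)$ and its Hessian there is definite. Then just one real irreducible factor vanishes at $(1,1)$, and it has a definite Hessian. In both cases that factor has degree two in each variable.

For $|X|=|Y|=1$ and $X\ne1$, the real part of $1-\gamma_+$ is positive, by irreducibility of $P_D$. So $\kappa(X,\cdot)$ has a zero in $|Y|<1$, which persists when $X$ moves slightly inside the unit circle. Thus $\kappa$ has zeros in the open unit bidisc, where $H/\kappa$ is holomorphic. Hence $H$ and $\kappa$ are not coprime, and $\kappa$ divides $H$. So $\chi_1\chi_2\Phi_+$ is a polynomial, which gives (b3).

Finally, assume (b3). By Lemma~\ref{lem:geo}, we can group the terms of $\pi$ into at most two real sums, each having a greatest term $B_1(x)B_2(y)$ with positive rates and a coefficient $c>0$. Taking real parts, write such a sum as
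\[
cB_1(x)B_2(y)+\sum_{j=1}^r u_j(x)v_j(y),\qquad r\ge1 .
\]
Here $u_j$ and $v_j$ are real finite geometric sums, possibly zero, whose terms are $\preceq B_1$ and $\preceq B_2$ respectively. For each $j$, either $u_j=o(B_1)$ or $v_j=o(B_2)$. Put $\epsilon=\sqrt{c/r}$. For any $\lambda>0$,
\[
\epsilon^2B_1B_2+u_jv_j=\tfrac12(\epsilon B_1+\lambda u_j)(\epsilon B_2+\lambda^{-1}v_j)+\tfrac12(\epsilon B_1-\lambda u_j)(\epsilon B_2-\lambda^{-1}v_j).
\]
Take $\lambda$ large if $u_j=o(B_1)$, and small otherwise. Then all four factors are eventually positive and have dominant rates.

By Soittola's theorem, $\pi(x,y)1(x,y\ge L)$ is therefore a finite sum of products of phase type sequences for some $L$. The rest of $\pi$ consists of $L$ rows and $L$ truncated columns. Each is a point mass times a nonnegative sequence with a dominant rate, which is again of phase type. So (a3) holds, and (b1) follows from Theorem~\ref{thr:main}.
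\end{proof}

We now prove the lemma. Its last case follows horizontal and vertical chords of $\Gamma$, as in the pairwise coupling of \cite{CBG1,DM}.

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
Write $[t_-(s),t_+(s)]$ and $[s_-(t),s_+(t)]$ for the vertical and horizontal sections of $\Gamma$. Call $(-\log|z|,-\log|w|)$ the \emph{position} of a term with rates $z,w$. By \eqref{eq:char}, the triangle inequality and irreducibility of $P_D$,
\begin{equation}\label{eq:position}
\text{a term with position in $\Gamma$ has positive rates, and its position is in $\partial\Gamma$.}
\end{equation}

Let $e^{-s}$ be a positive rate in the first coordinate, and let $h$ be its coefficient from Lemma~\ref{lem:top} with $A=\{1\}$. The invariance equation for $h$ is tridiagonal with positive off-diagonal entries, so $h(0)=0$ would force $h\equiv0$. Hence the order $\mu_1(s)$ of the pole of the rational function $\Phi_1$ at a real point $s$ is one plus the largest $k$ for which $(e^{-s},k)$ occurs in $\pi$. It is zero if $e^{-s}$ does not occur. Define $\mu_2(t)$ in the same way.

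For $y\ge2$, the equation for $h$ is a second order recurrence with constant coefficients. If the vertical line at $s$ meets $\Gamma$, its characteristic roots are $e^{-t_\pm(s)}$.

\smallskip\noindent\emph{Step 1: dominant rates.}
Let $\eta_1=e^{-a}$ and $\eta_2=e^{-b}$ be the largest moduli of the rates in the two coordinates, so $0<a,b<\infty$. Pringsheim's theorem, applied to a suitable row, shows that $\eta_1$ is a rate. Let $g(y)$ be its coefficient from Lemma~\ref{lem:top}. Up to a positive constant, $g(y)$ is the limit of $(a-s)^{\mu_1(a)}\sum_x\pi(x,y)e^{sx}$ as $s\uparrow a$. Hence $g\ge0$. Since $\eta_1^xg(y)$ is invariant for the irreducible kernel $P_1$, we have $g>0$ everywhere.

Let $e^{-b^*}$ be the positive rate of $g$ of largest modulus. Then $b^*\ge b$ and $(a,b^*)\in\partial\Gamma$ by \eqref{eq:char}. Symmetrically, we obtain $(a^*,b)\in\partial\Gamma$ with $a^*\ge a$. The point $(a,b)$ lies between $(a/a^*)(a^*,b)$ and $(a,b^*)$, so $(a,b)\in\Gamma$.

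Suppose that $z\ne\eta_1$ is a rate in the first coordinate with $|z|=\eta_1$, and let $h$ be its coefficient from Lemma~\ref{lem:top}. For a nonzero rate $w$ of $h$, we have $-\log|w|\ge b$, and $(a,-\log|w|)\notin\Gamma$ by \eqref{eq:position}. Hence $|w|<e^{-t_+(a)}$. The nonzero rates of $g$ are among $e^{-t_\pm(a)}$, so $|h(y)|/g(y)\to0$.

Let $c>0$ be the maximum of this ratio. The function $f(x,y)=\eta_1^x(cg(y)-|h(y)|)$ is nonnegative, satisfies $f\ge fP_1$, and has a zero. By irreducibility it vanishes identically, which contradicts $|h|/g\to0$. So $\eta_1$ is the dominant rate of every row. Likewise, $\eta_2$ is the dominant rate of every column.

\smallskip\noindent\emph{Step 2: poles on the curve.}
The poles of $\Phi_+$ lie on finitely many horizontal and vertical lines, which meet $\partial\Gamma$ in finitely many points. Elsewhere on $\partial\Gamma$, the left side of \eqref{eq:kernel} vanishes. Hence
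\begin{equation}\label{eq:poles}
(\gamma_1-1)\Phi_1\ \text{and}\ (\gamma_2-1)\Phi_2\ \text{have the same poles on $\partial\Gamma$, with the same orders.}
\end{equation}
Orders are taken in a local analytic parameter of the curve. We may use $t$ at the ends of a horizontal chord, and $s$ at the ends of a vertical chord.

We claim that $s_-(b)<a$ implies the following.
\begin{itemize}
\item[($*$)] $\mu_2(b)=1$ and $a^*=s_+(b)$. The only term with $w=\eta_2$ and $z\neq0$ is $\tau_2=((e^{-a^*},0),(\eta_2,0))$, and its coefficient is positive. Moreover, $\gamma_2>1$ at all points of $\Gamma$ with $t\ge b$, except $(s_-(b),b)$.
\end{itemize}
Indeed, $\varphi(t)=\gamma_2(s_-(t),t)$ is strictly convex, because $s_-$ is strictly convex and $\gamma_2$ is convex and strictly increasing in $s$. Also $\varphi(0)\le\gamma_2(0,0)=1$. Since $s_-(b)<a\le s_+(b)$, the function $\Phi_1$ is regular at $s_-(b)$, and $t$ is a local parameter at $(s_-(b),b)$. By \eqref{eq:poles}, $(\varphi-1)\Phi_2$ is regular at $b$, although $\Phi_2$ has a pole there.

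Thus $\varphi(b)=1$, and strict convexity gives $\varphi'(b)>0$ and $\varphi(t)>1$ for $t>b$. This proves the claims on $\mu_2$ and $\gamma_2$. The coefficient of $\eta_2^y$ in $\pi(x,y)$ is positive, and for $x\ge1$ it is a combination of $e^{-s_-(b)x}$ and $e^{-s_+(b)x}$. The former cannot occur because $s_-(b)<a$. This proves ($*$).

If $(a,b)$ is interior to $\Gamma$, then $s_-(b)<a$ and $t_-(a)<b$. Otherwise, strict convexity along the segment from the origin gives $a\,\partial_s\gamma_++b\,\partial_t\gamma_+>0$ at $(a,b)$, so one of these two inequalities still holds. By symmetry, we assume $s_-(b)<a$. Then ($*$) holds, and the second component of every term is $\preceq(\eta_2,0)$.

\smallskip\noindent\emph{Step 3: maximal terms.}
There are three cases. If $a^*=a$ and $\mu_1(a)=1$, then every term is $\preceq\tau_2$ by Step 1.

Next suppose that $a^*=a$ and $\mu_1(a)\ge2$. By ($*$), $\eta_2$ is not a rate of $g$, so $b^*>b$. Hence $t_-(a)=b$ and $t_+(a)=b^*$, and $g(y)$ is a positive multiple of $e^{-b^*y}$ for $y\ge1$. Both $s$ and $t$ are local parameters at $(a,b)$, where $(\gamma_2-1)\Phi_2$ has a simple pole.

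As for $\varphi$, strict convexity shows that $\gamma_1(s,t_-(s))-1$ has at most a simple zero at $a$. So \eqref{eq:poles} gives $\mu_1(a)=2$. A term that is not $\preceq\tau_2$ is therefore a term of $b_{\eta_1,1}(x)g(y)$. It is $\preceq\tau_1\equiv((\eta_1,1),(e^{-b^*},0))$, whose coefficient is positive.

Finally suppose that $a^*>a$. Then $(a,b)$ is interior to $\Gamma$, so the mirror image of ($*$) also holds. That is, $\mu_1(a)=1$, $b^*=t_+(a)>b$, the term $\tau_1\equiv((\eta_1,0),(e^{-b^*},0))$ has a positive coefficient, and $\gamma_1>1$ at all points of $\Gamma$ with $s\ge a$, except $(a,t_-(a))$. We apply \eqref{eq:poles} at three points.
\begin{itemize}
\item At $(a^*,b)$, we have $\gamma_1,\gamma_2>1$, and $\Phi_2$ has a simple pole. So $\Phi_1$ has a simple pole along the curve. Hence $\mu_1(a^*)=1$, and the line $s=a^*$ is not tangent to $\partial\Gamma$. Let $(a^*,b')$ be its other intersection with $\partial\Gamma$.
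\item At $(a^*,b')$, we have $\gamma_1>1$. So $\Phi_2$ has a pole at $b'$, and $b'>b$.
\item At $(s_-(b'),b')$, we have $\gamma_2>1$. So $\Phi_1$ has a pole at $s_-(b')$, and $s_-(b')\ge a$.
\end{itemize}
Thus $(a,b')$ is not interior to $\Gamma$, which forces $b'\ge b^*$. Hence $(a^*,b^*)\in\Gamma$. All four corners of the rectangle $[a,a^*]\times[b,b^*]$ now belong to $\Gamma$, so its other points are interior to $\Gamma$. By symmetry, we also have $\mu_2(b^*)=1$.

A term with $|z|<e^{-a^*}$ or $z=e^{-a^*}$ is $\preceq\tau_2$. A term with $|w|<e^{-b^*}$ or $w=e^{-b^*}$ is $\preceq\tau_1$. Any other term has its position in the rectangle. By \eqref{eq:position}, its rates are positive and its position is a corner other than $(a,b)$. But then $z=e^{-a^*}$ or $w=e^{-b^*}$, so there is no other term.
\end{proof}

\section{Structure-reversibility with phases only}
\label{sec:phase}

We return to arbitrary $d$ and $N$. The usual way to enlarge a reflecting random walk is to add a finite background phase. We show that this gains nothing for time reversal.

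\begin{theorem}\label{thr:phase}
Under (i) and (ii), the following are equivalent.
\begin{itemize}
\item[(c1)] $\{\tilde Z_\ell\}$ is a reflecting random walk, possibly of a larger range.
\item[(c2)] Condition (a2) holds with one class, that is, with a Markov modulated reflecting random walk having finitely many phases.
\item[(c3)] For each nonempty $A\subset D$ and each $y$, there is a nonnegative measure $m_{A,y}$ on $(0,1)^A$ such that $\pi(x,y)=\int z^x\,m_{A,y}(dz)$ for all large $x$.
\item[(c4)] There are $\eta\in(0,1)^d$ and $L$ such that $\pi(n+e_i)=\eta_i\pi(n)$ whenever $n_i\ge L$.
\end{itemize}
In particular, if $\pi(n)=\int z^n\,m(dz)$ on $\cS$ for a nonnegative measure $m$ on $(0,1)^d$, then $m$ is a point mass.
\end{theorem}

We need the following moment bound, which is proved in Appendix~\ref{app:moment}.

\begin{lemma}\label{lem:moment}
Assume (i) and (ii), and let $z\in(0,1)^d$. Suppose that, for every nonempty $A$, $P_A$ has a positive invariant function of the form $z_A^xh_A(y)$, where $z_A=(z_i)_{i\in A}$. Then $\sum_n\pi(n)z^{-tn}<\infty$ for all $t\in(0,1)$.
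\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thr:phase}]
Under (c4), the reversed probability $\pi(n+v)P(n+v,n)/\pi(n)$ depends on $n$ only through $n\wedge(L+2N)$. So (c4) implies (c1), which implies (c2).

Assume (c2), and fix $A$ and $y$. For $u\in\Z^A$, choose a path of $P_A$ from $(u,y)$ to $(0,y)$ with positive probability. Translate it by a large $x$, and compute in two ways the probability that $\tilde Z$ follows its reversal. This gives
\begin{equation}\label{eq:ab}
\pi(x+u,y)=\alpha(x)\beta_u\qquad\text{for all large }x,
\end{equation}
where the threshold depends on $u$. Here $\alpha(x)\in\R_+^E$ lists the initial probabilities of the phases at level $(x,y)$, and $\beta_u\in\R_+^E$ does not depend on $x$.

Choose $u_1,\dots,u_r$ such that each $\beta_u$ can be written as $\sum_j\lambda_j(u)\beta_{u_j}$. Then
\begin{equation}\label{eq:lin}
\pi(x+u,y)=\sum_j\lambda_j(u)\,\pi(x+u_j,y)\qquad\text{for all large }x .
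\end{equation}
Identify functions that agree for large $x$. The translates of $\pi(\cdot,y)$ then span a finite dimensional space, on which the shifts act as commuting invertible maps. Hence $\pi(x,y)$ agrees for large $x$ with an exponential polynomial $\pi_A(x,y)$ defined for all $x\in\Z^A$.

An exponential polynomial that vanishes for large $x$ vanishes identically. So \eqref{eq:stat} shows that $\pi_A$ is invariant for $P_A$, and \eqref{eq:lin} holds for $\pi_A$ at every $x$. Choose $x_0$ so large that $\pi_A(x_0+u_j,y)=\alpha(x_0)\beta_{u_j}$ for $j=1,\dots,r$. Then
\[
\pi_A(x_0+u,y)=\alpha(x_0)\beta_u\ge0\qquad\text{for every }u\in\Z^A .
\]

We now use the argument of Choquet and Deny \cite{CD}. By \eqref{eq:delta}, the nonnegative invariant functions $\mu$ of $P_A$ with $\mu(0)=1$ form a compact metrizable convex set under pointwise convergence. If $\mu$ is extreme and $i\in A$, then $T_i\mu$ is invariant and at most $\mu/\delta$, so it is proportional to $\mu$. Thus $\mu$ has the form $z^xh(y)$. By Choquet's theorem, $\pi_A$ is a positive mixture of such functions. Summability of $\pi$ restricts the mixture to $z\in(0,1)^A$, and (c3) follows.

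Assume (c3). A measure on $(0,1)^A$ is determined by its large moments when they are finite. So \eqref{eq:stat} gives
\[
m_{A,y}(dz)=\sum_{v,y'}P_A((0,y'),(v,y))\,z^{-v}\,m_{A,y'}(dz).
\]
By irreducibility, the measures $m_{A,y}$ for fixed $A$ are mutually absolutely continuous. Let $h_z(y)$ be their densities with respect to one of them. For almost every $z$, the function $z^xh_z(y)$ is positive and invariant for $P_A$.

Write $m_D$ for the measure with $A=D$. For large $y$, $m_{A,y}$ is the projection of $z_{D\setminus A}^y\,m_D(dz)$ to the coordinates in $A$. Hence $m_D$-almost every $z$ satisfies the assumption of Lemma~\ref{lem:moment}. For such $z$, we have $\pi(n)=O(z^{tn})$ for each $t\in(0,1)$. Letting one coordinate of $n$ grow, and then letting $t\uparrow1$, we see that $m_D$ is concentrated on $\{z';\,z'\le z\}$.

Since this holds for almost every $z$, the measure $m_D$ is a point mass at some $\eta$. Each $m_{A,y}$ is then a point mass at $\eta_A$. If (c4) failed, there would be an $i$ and states with $n_i\to\infty$ and $\pi(n+e_i)\ne\eta_i\pi(n)$. Along a subsequence, the coordinates in some $A\ni i$ tend to infinity and the others equal a fixed $y$. This contradicts the form of $m_{A,y}$.
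\end{proof}

\section{Application to a queueing network}
\label{sec:appl}

Take two nodes, each serving at rate $4$. A served customer moves to the other node with probability $1/4$, and otherwise leaves. External customers arrive at a node at rate $1$ while the other node is busy, and at rate $3$ while the other node is empty. Uniformization at rate $10$ gives a reflecting random walk with $d=2$ and $N=1$ that satisfies (i). Like the networks in Section 5 of \cite{KMS}, it differs from a Jackson network only on the boundary. Its stationary distribution is
\begin{equation}\label{eq:ex}
\pi(x,y)=\frac4{45}\left[2\Big(\frac23\Big)^x\Big(\frac13\Big)^y+2\Big(\frac13\Big)^x\Big(\frac23\Big)^y-3\Big(\frac13\Big)^{x+y}\right].
\end{equation}
To check this, note that the three pairs of rates solve the interior equation
\[
z^{-1}+w^{-1}+3z+3w+z/w+w/z=10 .
\]
On the positive $x$-axis, a term $z^xw^y$ leaves the error $(3/z+3z+3w+w/z-8)z^x$. For the three terms, these errors are $0$, $6\cdot3^{-x}$ and $4\cdot3^{-x}$, and they cancel in \eqref{eq:ex}. The other axis is symmetric. The equation at the origin holds because $\pi(0,0)=\pi(1,0)=\pi(0,1)$.

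Condition (c4) fails, so no finite background phase can describe the time reversal of this network. However, two classes $\circ$ and $\bullet$ suffice. At both nodes, take
\[
q_\circ(T)=1,\qquad q_\bullet(T)=3T-1,\qquad R=\begin{pmatrix}1/3&1/3\\0&2/3\end{pmatrix}.
\]
Then \eqref{eq:R} and \eqref{eq:pos} hold, with $g(\circ,\circ)=4/45$, $g(\bullet,\circ)=g(\circ,\bullet)=8/45$ and $g(\bullet,\bullet)=0$. Formula \eqref{eq:Pi} becomes
\[
\Pi(\sigma)=\frac4{45}\Big(\frac13\Big)^{\#\circ}\Big(\frac23\Big)^{\#\bullet},
\]
where $\#$ counts the customers of a class. The allowed states are those in which the $\bullet$ customers lie above the $\circ$ customers and occupy at most one node.

The negative coefficient in \eqref{eq:ex} now comes from counting. Summing over the number and the location of the $\bullet$ customers gives
\[
1+\sum_{k=1}^x2^k+\sum_{k=1}^y2^k=2^{x+1}+2^{y+1}-3 .
\]

\appendix

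\section{Proof of Lemma~\ref{lem:rank}}
\label{app:rank}

Write $n=(x,y)$ with $x=n_1$. The functions $\pi(x,\cdot)$ span a finite dimensional subspace of $\ell^1$. Choose a basis $g_1,\dots,g_r$, and write $\pi(x,\cdot)=\sum_kf_k(x)g_k$. Each $f_k$ is a linear combination of sequences $\pi(\cdot,y)$, so it is summable. Let $F_k(X)$ be its generating function, and define
\[
G_X(y,y')=\sum_vP_1((0,y),(v,y'))X^v .
\]
Extend $\pi$ by zero to negative $x$. By \eqref{eq:stat}, $\pi-\pi P_1$ vanishes unless $-N\le x<2N$. Hence every coordinate of
\[
\sum_{k=1}^rF_k(X)\,g_k(I-G_X)
\]
is a Laurent polynomial in $X$.

By \eqref{eq:delta}, the absolute row sums of $(K+1)^{-1}\sum_{j=0}^KG_{-1}^j$ are at most $1-2\delta$, since the displacements $0$ and $e_1$ enter with opposite signs. So $gG_{-1}=g$ has no nonzero solution in $\ell^1$. The vectors $g_k(I-G_X)$ are therefore linearly independent at $X=-1$, and one of their $r\times r$ minors is a nonzero Laurent polynomial. By Cramer's rule, each $F_k$ is rational. Hence a nonzero polynomial in $T_1$ annihilates $\pi$. The same argument applies to each coordinate. \qed

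\section{Proof of Lemma~\ref{lem:moment}}
\label{app:moment}

We bound spectral radii face by face; see Ignatiouk-Robert \cite{IR} for related results obtained by large deviations. Replacing $P$ by the average of $P^0,\dots,P^K$, and enlarging $N$, we may assume that $P_A(n,n+e_i)\ge\delta$ for all $A$, $n$ and $i$. This preserves $\pi$ and the invariant functions. Put
\[
W_A(n,n')=P_A(n,n')z^{n-n'} .
\]

We first show, by downward induction on nonempty $A$, that the spectral radius of $W_A$ on bounded functions is at most one. For $A=D$, invariance of $z^n$ gives $W_D1=1$.

For $A\ne D$, sum over the displacement of $x$, and regard $W_A$ as a kernel on the coordinates $y$. It has the positive invariant function $\nu(y)=h_A(y)z_{D\setminus A}^{-y}$. Hence
\begin{equation}\label{eq:local}
W_A^m(y,y')\le\nu(y')/\nu(y)\qquad\text{for all }m .
\end{equation}
Fix $\lambda>1$. By induction, there is a $k$ with $W_{A\cup\{j\}}^k1\le\lambda^k$ for all $j\notin A$. If $y_j\ge(k+1)N$, then $k$ steps of $P_A$ agree with those of $P_{A\cup\{j\}}$. Thus $G=W_A^k$ satisfies $G1\le\lambda^k$ outside a finite set $F$, and $G1$ is bounded everywhere.

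An $m$-step path of $G$ either avoids $F$ or can be split at its first and last visits to $F$. By \eqref{eq:local}, the middle parts of any given length have total weight bounded by a constant. Therefore $G^m1\le c\,(m+1)^2\lambda^{km}$ for some $c$. Since $\lambda>1$ is arbitrary, the induction is complete.

Now fix $t\in(0,1)$ and $i\in D$. For $\lambda>1$, the function $u=\sum_{m\ge0}\lambda^{-m}W_{\{i\}}^m1$ is bounded, at least one, and independent of $n_i$. So $f(n)=z^{-n}u(n)$ satisfies $P_if\le\lambda f$ and $f(n+e_i)=f(n)/z_i$.

Apply the inequality $r^t\le1+t(r-1)$ to $r=f(n')/f(n)$. For $n'=n+e_i$, its two sides differ by $\epsilon=1+t(z_i^{-1}-1)-z_i^{-t}>0$. Hence
\[
P_if^t\le\big(1+t(\lambda-1)-\delta\epsilon\big)f^t .
\]
The factor is less than one when $\lambda$ is close to one. Put $V(n)=z^{-tn}$. Since $u$ is bounded above and below, $P_i^kV\le V/2$ for all large $k$.

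Choose one such $k$ for all $i$. Outside a finite set, $k$ steps of $P$ agree with those of some $P_i$. Hence $P^kV\le V/2+c'$ on $\cS$ for a constant $c'$, and $P^{km}V\le2^{-m}V+2c'$. For any $J>0$, stationarity gives
\[
\sum_n\pi(n)\,(V(n)\wedge J)\le\sum_n\pi(n)\,\big((2^{-m}V(n)+2c')\wedge J\big).
\]
Letting $m\to\infty$ and then $J\to\infty$ yields $\sum_n\pi(n)V(n)\le2c'$. \qed

\begin{thebibliography}{99}

\bibitem{AD} \textsc{Adan, I.J.B.F.} and \textsc{Dimitriou, I.} (2022). A finite compensation procedure for a certain class of two-dimensional random walks. arXiv:2206.05031.

\bibitem{AWZ} \textsc{Adan, I.J.B.F.}, \textsc{Wessels, J.} and \textsc{Zijm, W.H.M.} (1993). A compensation approach for two-dimensional Markov processes. \textit{Advances in Applied Probability}, \textbf{25} 783--817.

\bibitem{BR} \textsc{Berstel, J.} and \textsc{Reutenauer, C.} (2011). \textit{Noncommutative Rational Series with Applications}. Cambridge University Press.

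\bibitem{CBG1} \textsc{Chen, Y.}, \textsc{Boucherie, R.J.} and \textsc{Goseling, J.} (2012). The invariant measure of random walks in the quarter-plane: representation in geometric terms. arXiv:1207.5335.

\bibitem{CBG2} \textsc{Chen, Y.}, \textsc{Boucherie, R.J.} and \textsc{Goseling, J.} (2015). Invariant measures and error bounds for random walks in the quarter-plane based on sums of geometric terms. arXiv:1502.07218.

\bibitem{CD} \textsc{Choquet, G.} and \textsc{Deny, J.} (1960). Sur l'\'equation de convolution $\mu=\mu*\sigma$. \textit{C. R. Acad. Sci. Paris}, \textbf{250} 799--801.

\bibitem{DF} \textsc{Diaconis, P.} and \textsc{Fill, J.A.} (1990). Strong stationary times via a new form of duality. \textit{Annals of Probability}, \textbf{18} 1483--1522.

\bibitem{DM} \textsc{Dieker, A.B.} and \textsc{Moriarty, J.} (2009). Reflected Brownian motion in a wedge: sum-of-exponential stationary densities. \textit{Electronic Communications in Probability}, \textbf{14} 1--16.

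\bibitem{FIM} \textsc{Fayolle, G.}, \textsc{Iasnogorodski, R.} and \textsc{Malyshev, V.} (1999). \textit{Random Walks in the Quarter-Plane}. Springer.

\bibitem{FW} \textsc{FitzGerald, W.} and \textsc{Warren, J.} (2020). Point-to-line last passage percolation and the invariant measure of a system of reflecting Brownian motions. \textit{Probability Theory and Related Fields}, \textbf{178} 121--171.

\bibitem{IR} \textsc{Ignatiouk-Robert, I.} (2006). On the spectrum of Markov semigroups via sample path large deviations. \textit{Probability Theory and Related Fields}, \textbf{134} 44--80.

\bibitem{Kelly} \textsc{Kelly, F.P.} (1979). \textit{Reversibility and Stochastic Networks}. Wiley.

\bibitem{KMS} \textsc{Kobayashi, M.}, \textsc{Miyazawa, M.} and \textsc{Shimizu, H.} (2013). Structure-reversibility of a two dimensional reflecting random walk and its application to queueing network. arXiv:1312.2746.

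\bibitem{LM} \textsc{Latouche, G.} and \textsc{Miyazawa, M.} (2014). Product-form characterization for a two-dimensional reflecting random walk. \textit{Queueing Systems}, \textbf{77} 373--391.

\bibitem{Miya} \textsc{Miyazawa, M.} (2012). Reversibility in queueing models. arXiv:1212.0398.

\bibitem{OC} \textsc{O'Cinneide, C.A.} (1990). Characterization of phase-type distributions. \textit{Stochastic Models}, \textbf{6} 1--57.

\bibitem{OMK} \textsc{Ohta, Y.}, \textsc{Maeda, H.} and \textsc{Kodama, S.} (1984). Reachability, observability, and realizability of continuous-time positive systems. \textit{SIAM Journal on Control and Optimization}, \textbf{22} 171--180.

\bibitem{Soit} \textsc{Soittola, M.} (1976). Positive rational sequences. \textit{Theoretical Computer Science}, \textbf{2} 317--322.

\bibitem{YS} \textsc{Yeung, R.W.} and \textsc{Sengupta, B.} (1994). Matrix product-form solutions for Markov chains with a tree structure. \textit{Advances in Applied Probability}, \textbf{26} 965--987.

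\end{thebibliography}
\end{document}
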